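\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\Sph{\mathbb{S}^{n-1}}
\def\E{\mathbb{E}}
\def\PP{{\cal P}}
\def\M{{\cal M}}
\def\ii{\mathsf{i}}
\def\ee{{\rm e}}
\def\de{\,{\rm d}}
\def\dd{d^{\prime}}
\allowdisplaybreaks

\title{\bf A Converse to Rudin's Extension Theorem,\\ Singular Spectra,\\ and Metric Models on Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudin's theorem extends every continuous isotropic correlation function from a Euclidean ball to the whole space. This paper proves a converse. Suppose that the ball of a norm on $\R^n$ carries a nonconstant continuous correlation function depending only on that norm. If all such functions have norm-dependent extensions, then the norm is Euclidean. No smoothness is assumed, and the conclusion persists when the extensions are only asked to match on a fixed smaller ball. Under the same nontriviality assumption, extension also fails for the $\ell_p$ quasi-norms, and for every continuous gauge whose coordinates scale at unequal rates.

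The proof rests on a rigidity theorem. For these non-Euclidean gauges, the spectral measure of a nonconstant continuous radial correlation function on $\R^n$ is never carried by the zeros of a nonzero real analytic function. In particular, all these kernels are universal. We apply the results to metric space-time models on products of balls.
\end{abstract}

\section{Introduction}

\subsection{Extension Problems}

A correlation model is fitted on a bounded region, whereas its spectral representation refers to the whole space. Extension theorems reconcile the two. \citet{krein} showed that a continuous positive definite function on an interval always extends to the line. In the plane this is false \citep{calderon,rudin63}, but isotropy restores it: by \citet{rudin70}, a continuous radial positive definite function on a Euclidean ball has a radial positive definite extension. \citet{nussbaum} gave another proof, and \citet{gs} relaxed the continuity assumption. \citet{gneiting99} combined Rudin's theorem with Turning Bands to find the steepest linear correlation model on a ball. For radial functions on other domains, see \citet{lu}.

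\citet{porcu} carried Rudin's theorem to the product of a ball with a Euclidean space or a sphere. They stress that the existence of an extension is only half of the problem, because the extension should also remain radial. On a product space, however, there are many natural ways to combine the distances of the factors into a single one. This raises the question of which distances obey Rudin's theorem.

\subsection{Norm-Dependent Characteristic Functions}

Positive definite functions of a general norm go back to \citet{schoenberg}. They are the characteristic functions of the pseudo-isotropic laws, whose one-dimensional projections coincide up to scale \citep{eaton,misiewicz96}. In geostatistics they appear as metric space-time models, together with their relatives $f(\|x\|^a+|t|^b)$ \citep{deiaco}.

Most of what is known concerns the whole space. \citet{cambanis} described the class attached to the $\ell_1$ norm; see also \citet{gneiting98}. For $\ell_p$ with $2<p\le\infty$, in dimension at least three, only constants occur \citep{misiewicz89,koldobsky91,zastavnyi}. In general, a nonconstant example forces the space to embed in $L_0$ \citep{koldobsky11}. A nondegenerate pseudo-isotropic law with finite variance is elliptical, as one sees by computing the variances of its projections. This does not help with the extension problem, which gives no control on the tails of spectral measures.

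\subsection{Our Contribution}

We show that Rudin's theorem holds for a norm on $\R^n$ in exactly two cases: either the norm is Euclidean, or the statement is empty because the only radial correlation function on the ball is the constant. In every other case it fails, and no fixed loss of radius repairs it (Theorem \ref{main}). Whenever a nonconstant radial correlation function exists on the whole space, the counterexample can be chosen to have positive definite extensions, none of which is radial. The theorem also covers the $\ell_p$ quasi-norms and all gauges with unequal scaling exponents.

The basis is Theorem \ref{rigid}. For these non-Euclidean gauges, a nondegenerate law with radial characteristic function cannot live on an analytic hypersurface, even an unbounded one with infinitely many sheets. Thus the uniform law on the sphere, which generates Schoenberg's Euclidean class, has no such analogue. No moment condition is imposed. The proof goes through a Mellin transform of the spectral measure. A singular spectrum makes this transform almost periodic along almost every orbit of the dilations, so that relations which hold asymptotically at high frequency must hold exactly. The closest result we know is that of \citet{boman}: if the Radon transform of a nonzero compactly supported distribution is supported on the tangent planes of a symmetric convex body, then the body is an ellipsoid. The moment argument that closes Step 3 of our proof is in the spirit of his.

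Section \ref{sec2} collects notation and tools. The rigidity theorem is proved in Section \ref{sec3}, and the converse to Rudin's theorem in Section \ref{sec4}. Section \ref{sec5} treats metric models on products of balls and gives explicit functions without radial extensions.

\section{Background and Notation}\label{sec2}

\subsection{Schoenberg Classes for Gauges}

Let $n\ge2$, and let $\|\cdot\|$ denote the standard Euclidean norm. Fix exponents $a_1,\dots,a_n>0$ and put
$$\delta_t x=(\ee^{a_1t}x_1,\dots,\ee^{a_nt}x_n),\qquad Q=a_1+\dots+a_n .$$
A {\em gauge} is a continuous even function $\rho:\R^n\to[0,\infty)$ that vanishes only at the origin and satisfies $\rho(\delta_tx)=\ee^t\rho(x)$. If the exponents are all equal, we take them equal to one, which amounts to replacing $\rho$ by a power. A gauge is {\em Euclidean} if $\rho^2$ is a quadratic form. We call it {\em regular} in either of the following cases.
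\begin{itemize}
\item[(R1)] The exponents equal one, $\rho$ is differentiable almost everywhere, and $\rho^*(\nabla\rho)=1$ almost everywhere for some continuous function $\rho^*\ge0$ that is positively homogeneous of degree one and positive almost everywhere.
\item[(R2)] The exponents are not all equal.
\end{itemize}
Every norm satisfies (R1), with $\rho^*$ the dual norm. So does the quasi-norm $(\sum_j\|x_j\|^p)^{1/p}$, $0<p<1$, on a product of Euclidean spaces. For it, take $\rho^*=(\sum_j\|\xi_j\|^{q})^{1/q}$ with $q=p/(p-1)$, extended by zero where some $\xi_j$ vanishes. The gauge $\|x\|^a+\|y\|^b$ satisfies (R2) when $a\ne b$.

From now on, {\em radial} means depending only on $\rho$. For a nonempty connected open set $U\subseteq\R^n$, let $I_U$ be the interval $\{\rho(x-y):x,y\in U\}$. The class $\PP(U,\rho)$ consists of the continuous $f:I_U\to\R$ with $f(0)=1$ for which the kernel $f(\rho(x-y))$ is positive semidefinite on $U\times U$. A member that equals one near zero equals one identically, since a random field with this correlation is locally constant in mean square.

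By Bochner's theorem, each $f\in\PP(\R^n,\rho)$ has a symmetric {\em spectral measure} $\mu$, with
$$f(\rho(x))=\int \ee^{\ii\langle x,\xi\rangle}\de\mu(\xi).$$
The class $\PP(\R^n,\rho)$ is convex and closed under products. It is also closed under scale mixtures $r\mapsto\E f(\ee^Tr)$. The spectral measure of such a mixture is the law of $\delta_T\xi$, where $\xi$ has law $\mu$ and is independent of $T$.

\subsection{Rudin's Extension}

For a norm $\rho$, write $\B_\rho=\{\rho<1/2\}$, so that $I_{\B_\rho}=[0,1)$.

\begin{theorem}[\citealp{rudin70}]\label{rudin}
If $\rho$ is Euclidean, every member of $\PP(\B_\rho,\rho)$ is the restriction of a member of $\PP(\R^n,\rho)$.
\end{theorem}

For any gauge and any $\varepsilon>0$, the restrictions to $[0,\varepsilon]$ of the members of $\PP(\R^n,\rho)$ form a uniformly closed set. Indeed, a real characteristic function $F$ satisfies $|F(x)-F(y)|^2\le2(1-F(x-y))$. Uniform convergence near the origin therefore gives equicontinuity on $\R^n$, and the Arzel\`a--Ascoli theorem applies.

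\subsection{Mellin Transforms and Oscillating Functions}

We write $\widehat G(\xi)=\int\ee^{-\ii\langle x,\xi\rangle}G(x)\de x$ in every dimension. Each $\xi\ne0$ is uniquely of the form $\delta_t\omega$ with $t\in\R$ and $\omega\in\Sph$. These polar coordinates are real analytic, and ${\rm d}\xi=\ee^{Qt}\de t\de\sigma(\omega)$ for a measure $\sigma$ with smooth positive density. By Plancherel's theorem, the Mellin transform
$$\M H(\tau)(\omega)=\int_\R\ee^{(Q/2-\ii\tau)t}H(\delta_t\omega)\de t$$
is a multiple of a unitary map from $L^2(\R^n)$ onto $L^2(\R;L^2(\sigma))$.

The radial functions in $L^2(\R^n)$ are the functions
$$G_\psi=\rho^{-Q/2}\,\psi(-\log\rho),\qquad \psi\in L^2(\R).$$
The map sending $\psi$ to $\ee^{Qt/2}\widehat{G_\psi}(\delta_t\omega)$ is a multiple of an isometry and commutes with translations in $t$. It is therefore a Fourier multiplier: there is a measurable $v:\R\to L^2(\sigma)$, of constant nonzero norm, such that
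\begin{equation}\label{fibre}
\M\widehat{G_\psi}(\tau)=\widehat\psi(\tau)\,v(\tau)\qquad\text{for almost every }\tau .
\end{equation}

For a bounded function $m$, let $m(D)$ be the operator that multiplies Fourier transforms by $m$. The next lemma is a version of a standard fact of semiclassical analysis; compare \citet{gerard}.

\begin{lemma}\label{wkb}
Let $A\in L^2(\R^n)$, and let $S$ be real, measurable and differentiable at almost every point of $\{A\ne0\}$. Let $m$ be a bounded Borel function, continuous on an open set $V$ that contains $\nabla S(x)$ for almost all such points. Then
$$m(D/\tau)(A\ee^{\ii\tau S})-m(\nabla S)A\ee^{\ii\tau S}\longrightarrow0\quad\text{in }L^2(\R^n)\text{ as }\tau\to+\infty .$$
\end{lemma}

\begin{proof}
Put $T_\tau(m)=\ee^{-\ii\tau S}m(D/\tau)(A\ee^{\ii\tau S})$. For $m=\ee^{\ii\langle y,\cdot\rangle}$ this equals
$$A(x+y/\tau)\,\ee^{\ii\tau(S(x+y/\tau)-S(x))},$$
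which tends to $m(\nabla S)A$ by continuity of translations and dominated convergence. Integration in $y$ gives the claim for $m\in C_c^\infty$, and uniform approximation gives it for $m\in C_c$. In general, take $\theta\in C_c(V)$ with $0\le\theta\le1$. The claim holds for $m\theta$, while
$$\|T_\tau(m(1-\theta))\|_2\le\|m\|_\infty\|T_\tau(1-\theta)\|_2\longrightarrow\|m\|_\infty\|(1-\theta(\nabla S))A\|_2 .$$
The last quantity is arbitrarily small for suitable $\theta$.
\end{proof}

We fix once and for all a nonzero, nonnegative $\chi\in C_c^\infty(\R)$, and put $\chi_\tau(t)=\ee^{\ii\tau t}\chi(t)$.

\begin{lemma}\label{ap}
Let $(E,\lambda)$ be a finite measure space and let $W$ be measurable on $\R\times E$. Suppose that, for almost every $e$, the function $W(\cdot,e)$ is the Fourier transform of a finite, purely atomic complex measure. If
$$\int_\R|\widehat\chi(\tau'-\tau)|^2\,\|W(\tau',\cdot)\|^2_{L^2(\lambda)}\de\tau'\longrightarrow0\qquad\text{as }\tau\to+\infty,$$
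then $W(\cdot,e)$ vanishes identically for almost every $e$.
\end{lemma}

\begin{proof}
Since $\widehat\chi(0)>0$, the averages of $\|W(\tau,\cdot)\|^2_{L^2(\lambda)}$ over $[0,T]$ tend to zero. For fixed $e$, the averages of $|W(\tau,e)|^2$ tend to the sum of the squared moduli of the atoms, by Wiener's theorem. Fatou's lemma concludes.
\end{proof}

\section{Spectra of Radial Correlation Functions}\label{sec3}

Two lemmas prepare for the rigidity theorem. Both hold for every gauge. The first produces a correlation function with a thick spectrum.

\begin{lemma}\label{thick}
If $\PP(\R^n,\rho)\ne\{1\}$, this class contains a function $f_1$ whose spectral measure satisfies $\mu_1\ge c\,(1+\|\xi\|)^{-N}\de\xi$ for some $c,N>0$.
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of a nonconstant member $f$. It is not carried by a hyperplane $x^\perp$, for otherwise $f(\rho(sx))=1$ for all real $s$. Hence independent vectors $\xi_1,\dots,\xi_n$ with law $\mu$ form a basis with positive probability. For a basis, the map $(t_1,\dots,t_n)\mapsto\sum_j\delta_{t_j}\xi_j$ is a local diffeomorphism at the origin. So, if the $T_j$ are independent standard normal variables, the law $\mu_0$ of $\sum_j\delta_{T_j}\xi_j$ is not singular. It is the spectral measure of a product of scale mixtures of $f$.

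Thus $\mu_0\ge h\de\xi$ for a nonzero even $h$ with $0\le h\le1$. The function $h*h$ is continuous and positive at the origin, so $\mu_0*\mu_0$ dominates a positive multiple of Lebesgue measure on a ball about the origin. Let $\mu_1$ be its scale mixture with $T$ standard exponential. The point $\delta_{-t}\xi$ lies in that ball for all $t\ge t_0=C+C\log(1+\|\xi\|)$. Hence $\mu_1$ dominates the density $c\int_{t_0}^\infty\ee^{-(Q+1)t}\de t$.
\end{proof}

The second lemma shows that, in Mellin coordinates, all spectral measures have the same angular dependence. For a spectral measure $\mu$ and $u\in C^\infty(\Sph)$, put
$$L_u(s)=\int_{\xi\ne0}\ee^{st}u(\omega)\de\mu(\xi),\qquad \xi=\delta_t\omega .$$
This converges at least for $\Re s=0$. Define $\phi_u\in C_c^\infty(\R^n\setminus\{0\})$ by $\phi_u(\delta_t\omega)=\chi(t)u(\omega)$, and let
$$B_u(s)=(2\pi)^{-n}\int\widehat{\phi_u}(x)\,\rho(x)^s\de x .$$
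The function $B_u$ is holomorphic for $\Re s>-Q$ and does not depend on $\mu$. The subscript in $L_1$ and $B_1$ stands for the constant function $u=1$.

\begin{lemma}\label{exchange}
Let $L$ and $L'$ be associated with two members of $\PP(\R^n,\rho)$, and let $u,w\in C^\infty(\Sph)$. On the imaginary axis,
\begin{align}
L_uB_w&=L_wB_u,\label{LB}\\
L_uL'_w&=L_wL'_u .\label{LL}
\end{align}
Identity \eqref{LL} holds at every $s$ for which $L_1(\Re s)$ and $L_1'(\Re s)$ are finite. If $u,w\ge0$, it holds in $[0,\infty]$ at every real $s$. Finally, $B_u\not\equiv0$ whenever $L_u(0)\ne0$.
\end{lemma}

\begin{proof}
Let $f$ be the first member and $f^\flat(r)=f(\ee^{-r})$. Let $b_u$ be the image of the finite measure $(2\pi)^{-n}\widehat{\phi_u}\de x$ under $\log\rho$. By Fourier inversion,
$$\Lambda_u(r):=\int\phi_u(\delta_{-r}\xi)\de\mu(\xi)=(2\pi)^{-n}\int f(\ee^{-r}\rho(x))\,\widehat{\phi_u}(x)\de x=(f^\flat*b_u)(r).$$
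The function $\Lambda_u$ is integrable and $f^\flat$ is bounded. It follows that $\Lambda_u*b_w=\Lambda_w*b_u$, and likewise for $\Lambda'$. Hence
$$\Lambda_u*\Lambda'_w=f^\flat*(b_u*\Lambda'_w)=f^\flat*(b_w*\Lambda'_u)=\Lambda_w*\Lambda'_u .$$
Integrate these identities against $\ee^{sr}$. This turns $b_u$ into $B_u(s)$, and $\Lambda_u$ into $L_u(s)\int\ee^{-st}\chi(t)\de t$. The last factor is positive for real $s$ and has isolated zeros, so it cancels by continuity on vertical lines. For $u,w\ge0$ and real $s$, use Tonelli's theorem. If $B_u\equiv0$, then $b_u=0$, so $\Lambda_u=0$ and $L_u(0)=0$.
\end{proof}

\begin{theorem}\label{rigid}
Let $\rho$ be a regular gauge, for instance a norm. Let $f\in\PP(\R^n,\rho)$ be nonconstant, with spectral measure $\mu$. If a nonzero real analytic function on $\R^n$ vanishes on the support of $\mu$, then $\rho$ is Euclidean.
\end{theorem}

\begin{proof}
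Let $k$ be such a function, which we may take real valued. Subtracting a constant from $f$ and renormalizing, we may assume $\mu(\{0\})=0$. Let $P$ be the sum of the Taylor terms of $k$ at the origin that have the least weighted degree, $\gamma$. Then
\begin{equation}\label{lowest}
\ee^{-\gamma t}k(\delta_t\omega)\longrightarrow P(\omega)\quad\text{uniformly as }t\to-\infty ,
\end{equation}
and $P\ne0$ almost everywhere on the sphere.

\medskip
{\em Step 1. The integral $L_1(-Q/2)$ is finite.} Choose a nonzero smooth $w\ge0$ on the sphere with support in $\{P\ne0\}$. By \eqref{lowest}, the coordinate $t$ is bounded below on the support of $w\mu$. So $L_w$ is holomorphic for $\Re s<0$ and continuous for $\Re s\le0$.

Let $\widetilde L$ be associated with the function $f_1$ of Lemma \ref{thick}. Since $\widetilde L_w(0)>0$, the quotient $B_1/B_w$ is meromorphic near zero. It equals $\widetilde L_1/\widetilde L_w$ on the imaginary axis near zero, so it has no pole at zero. By \eqref{LB}, $L_1=L_wB_1/B_w$ on a segment of that axis around zero. Thus $L_1$ is there the continuous boundary value of a function holomorphic in a left half-disc.

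Split $L_1=L^++L^-$ according to $t\ge0$ or $t<0$. Then $L^+$ is holomorphic in the left half-plane and $L^-$ in the right one, both being continuous up to the axis. By Morera's theorem, $L^-$ continues holomorphically across zero. A finite positive measure whose Fourier transform is holomorphic at zero has exponential moments. Hence $L_1(-q)<\infty$ for some $q>0$.

Let $X$ be a standard Gaussian vector and consider the scale mixture $f_2(r)=\E f(r\rho(X))$. It satisfies
$$0\le f_2(\ee^r)=\int\exp\big(-\|\delta_{r+t}\omega\|^2/2\big)\de\mu\le C\,L_1(-q)\,\ee^{-qr}.$$
For a large integer $j$, the function $g=f_1f_2^{\,j}\in\PP(\R^n,\rho)$ is therefore $O(r^{-Q-1})$, so $g(\rho)$ is integrable. Its spectral measure has a bounded density $H$, which is positive because of the factor $f_1$. Let $L'$ be associated with $g$. Then $L_1'(-Q/2)<\infty$ and $L_w'(-Q/2)>0$. Since $L_w(-Q/2)<\infty$, identity \eqref{LL} with $u=1$ proves the claim.

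\medskip
{\em Step 2. The Mellin transform of $\mu$.} We have $H=\widehat{G_\psi}$ with $\psi(t)=(2\pi)^{-n}\ee^{-Qt/2}g(\ee^{-t})$. This $\psi$ decays exponentially at both ends, so $\widehat\psi$ is bounded and has isolated zeros. The integral defining $\M H$ converges absolutely for almost every $\omega$, and
$$\int u\,\M H(\tau)\de\sigma=L_u'(-Q/2-\ii\tau).$$
By \eqref{fibre}, the norms of $\M H(\tau)$ in $L^2(\sigma)$ are essentially bounded. Letting $\tau\to0$, Fatou's lemma gives $\M H(0)\in L^2(\sigma)$.

Consider the finite measure $\nu=\ee^{-Qt/2}\mu$ on $\R\times\Sph$. By \eqref{LL} at $s=-Q/2$, its angular marginal is a multiple of $\M H(0)\,\sigma$. We may thus disintegrate it as $\nu=\nu_\omega({\rm d}t)\,\sigma({\rm d}\omega)$, where the total mass $\nu_\omega(\R)$ is positive and belongs to $L^2(\sigma)$. By \eqref{LL} at $s=-Q/2-\ii\tau$, the function $\omega\mapsto\widehat{\nu_\omega}(\tau)$ and $\M H(\tau)$ are linearly dependent. Hence, for almost every $\tau$,
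\begin{equation}\label{parallel}
\widehat{\nu_\omega}(\tau)=M(\tau)\,v(\tau)(\omega),
\end{equation}
where the scalar function $M$ is bounded, because $|\widehat{\nu_\omega}|\le\nu_\omega(\R)$.

When $P(\omega)\ne0$, the analytic function $t\mapsto k(\delta_t\omega)$ is not identically zero. So $\nu_\omega$ is purely atomic for almost every $\omega$.

\medskip
{\em Step 3. The case (R1).} Here $Q=n$ and $\sigma$ is surface measure. Fix $h\in\R$. Apply Lemma \ref{wkb} with $A=G_\chi$, $S=-\log\rho$, and $m=(\rho^*)^{\ii h}$ on $V=\{\rho^*>0\}$. We have $A\ee^{\ii\tau S}=G_{\chi_\tau}$. Since $\rho$ is even, $\rho^*(\nabla S)=1/\rho$ almost everywhere. The lemma gives
$$\tau^{-\ii h}(\rho^*)^{\ii h}\,\widehat{G_{\chi_\tau}}-\widehat{G_{\chi_{\tau+h}}}\longrightarrow0\quad\text{in }L^2(\R^n).$$
Put $\widetilde v(\tau)=(\rho^*)^{-\ii\tau}v(\tau)$ on the sphere. Taking Mellin transforms at the point $\tau'+h$ and using \eqref{fibre}, we obtain
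\begin{equation}\label{asym}
\int_\R|\widehat\chi(\tau'-\tau)|^2\,\big\|\tau^{-\ii h}\,\widetilde v(\tau')-\widetilde v(\tau'+h)\big\|_{L^2(\sigma)}^2\de\tau'\longrightarrow0 .
\end{equation}
Now let $\beta(\tau,\omega)=\rho^*(\omega)^{-\ii\tau}\,\widehat{\nu_\omega}(\tau)$ and
$$W(\tau,\omega,\omega')=\beta(\tau+h,\omega)\beta(\tau,\omega')-\beta(\tau,\omega)\beta(\tau+h,\omega').$$
By \eqref{parallel}, $\beta=M\widetilde v$. Since $W$ is antisymmetric and $M$ is bounded, the norm of $W(\tau',\cdot,\cdot)$ in $L^2(\sigma\otimes\sigma)$ is at most a constant times the norm appearing in \eqref{asym}. For almost every pair $(\omega,\omega')$, $W$ is the Fourier transform of a purely atomic measure. Lemma \ref{ap} shows that it vanishes for every $\tau$.

Take $\tau=0$, let $h$ run through the rationals, and use continuity in $h$. Off a null set of directions, the function $\beta(\cdot,\omega)/\beta(0,\omega)$ then does not depend on $\omega$. This function is the Fourier transform of the conditional law of $t+\log\rho^*(\omega)=\log\rho^*(\xi)$ given $\omega$. So $\nu$ is a product measure in the coordinates $(\rho^*(\xi),\omega)$. The same is true of
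$$\mu=\rho^*(\xi)^{n/2}\rho^*(\omega)^{-n/2}\,\nu .$$
In other words, $\rho^*(\xi)$ and $\omega$ are independent under $\mu$.

Let $\varpi$ be the law of $\omega$ under $\mu$, and put $K_u(s)=\int u\,(\rho^*)^{-s}\de\varpi$. This function is holomorphic for $\Re s<0$ and continuous for $\Re s\le0$. On the imaginary axis, $L_u(s)=K_u(s)\int\rho^*(\xi)^s\de\mu$, and the last integral is nonzero near zero. Hence \eqref{LB} gives
\begin{equation}\label{KB}
K_uB_1=K_1B_u
\end{equation}
on a segment of that axis. Next, expand $\widehat{\phi_u}$ at the origin in
$$B_u(s)=(2\pi)^{-n}\int_0^\infty r^{s+n-1}\int\widehat{\phi_u}(r\theta)\rho(\theta)^s\de\sigma(\theta)\de r .$$
This continues $B_u$ meromorphically to the plane, with at most simple poles at $s=-n-j$, $j=0,1,\dots$. The residue there is
$$\frac{(-\ii)^j}{(2\pi)^n j!}\int\phi_u\,q_j\de\xi=c_j\int u\,q_j\de\sigma,\qquad q_j(\xi)=\int\langle\theta,\xi\rangle^j\rho(\theta)^{-n-j}\de\sigma(\theta),$$
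with $c_j\ne0$ independent of $u$. By boundary uniqueness, \eqref{KB} holds in the whole left half-plane. Its residues at $-n$ and $-n-2$ give
$$(\rho^*)^n\,\varpi=c\,\sigma,\qquad(\rho^*)^{n+2}\,\varpi=c'q_2\,\sigma,\qquad c,c'>0 .$$
The quadratic form $q_2$ is positive definite. Therefore $\rho^*(\xi)=\|T\xi\|$ for an invertible symmetric matrix $T$, and $\varpi=c\|T\omega\|^{-n}\sigma$. The latter says that the direction of $T\xi$ is uniformly distributed. It is independent of $\|T\xi\|$, so the law of $T\xi$ is rotation invariant.

Consequently $f(\rho(x))$ depends only on $\|T^{-1}x\|$. If $\rho$ took two values $r_1<r_2$ on the ellipsoid $\|T^{-1}x\|=1$, we would have $f(r)=f(rr_1/r_2)$ for all $r$. Iteration would give $f\equiv1$. So $\rho$ is Euclidean.

\medskip
{\em Step 4. The case (R2) does not occur.} Over $\{P\ne0\}$, each zero of $k(\delta_t\omega)$ has a finite order $l$ in $t$. Apply the implicit function theorem to the derivative of order $l-1$ in $t$. It shows that these zeros are covered by countably many analytic graphs $t=t_j(\omega)$ over connected open sets $O_j\subseteq\Sph$. Hence $\nu_\omega$ is a sum of masses $c_j(\omega)\ge0$ at the points $t_j(\omega)$, where $c_j$ is measurable, vanishes off $O_j$, and $\sum_jc_j\in L^2(\sigma)$. In polar coordinates, set
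$$S_j=t-t_j(\omega),\qquad A_j=\ee^{-Qt/2}c_j(\omega)\chi(S_j),\qquad H_\tau=\sum_jA_j\ee^{\ii\tau S_j}.$$
By Minkowski's inequality, the tail $j>J$ of this series has $L^2$ norm at most $\|\chi\|_2\|\sum_{j>J}c_j\|_{L^2(\sigma)}$. So the series converges uniformly in $\tau$. Moreover,
\begin{equation}\label{MH}
\M H_\tau(\tau')(\omega)=\widehat\chi(\tau'-\tau)\,\widehat{\nu_\omega}(\tau').
\end{equation}
By \eqref{fibre} and \eqref{parallel}, $H_\tau$ is the Fourier transform of a radial function, so $\widehat{H_\tau}$ is radial.

Let $\Gamma=\bigcup_t\delta_t[1,2]^n$. This set is invariant under dilations and has positive measure, so it carries a fixed positive fraction of the $L^2$ mass of every radial function. We claim that, for each $j$, the mass on $\Gamma$ of the Fourier transform $F_\tau$ of $A_j\ee^{\ii\tau S_j}$ tends to zero.

By approximation in $L^2$, we may take $A_j$ smooth and compactly supported in the connected open set $\{\omega\in O_j\}$. Let $I$ be the set of indices $i$ for which the analytic function $\partial_iS_j$ is not identically zero. It is nonempty because $S_j$ is not constant. For $i\in I$, we have $\partial_iS_j\ne0$ almost everywhere. By Lemma \ref{wkb}, all but an arbitrarily small part of the mass of $F_\tau$ then lies in $\tau/C\le|x_i|\le C\tau$, provided that $C$, and then $\tau$, are large. For $i\notin I$, the norm $\|x_iF_\tau\|_2$ does not depend on $\tau$, so all but a small part lies in $|x_i|\le C$.

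On $\Gamma$, the numbers $a_i^{-1}\log|x_i|$ differ by bounded amounts. For large $\tau$ this is incompatible with the bounds just found. Indeed, either some index lies outside $I$, or $I$ contains two indices with different exponents. The claim follows.

Thus $\|H_\tau\|_2\to0$. By \eqref{MH} and Lemma \ref{ap}, $\nu_\omega=0$ for almost every $\omega$, which is a contradiction.
\end{proof}

\subsection{Strictness and Universality}

A kernel is {\em universal} if its sections span a dense subspace of $C(K)$ for every compact set $K$ \citep{micchelli}. In the Euclidean case, nonconstant radial correlation functions are strictly positive definite \citep{sun}, but they need not be universal. For example, the Fourier transform of the uniform law on $\Sph$ is annihilated by $\Delta+1$. No other regular gauge has such exceptions.

\begin{corollary}\label{universal}
Let $\rho$ be a regular non-Euclidean gauge and let $f\in\PP(\R^n,\rho)$ be nonconstant. Then
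$$\iint f(\rho(x-y))\de u(x)\de\overline u(y)>0$$
for every nonzero complex measure $u$ with compact support. In particular, the kernel is universal.
\end{corollary}

\begin{proof}
The double integral equals $\int|\widehat u|^2\de\mu$, and $|\widehat u|^2$ is real analytic and nonzero. Apply Theorem \ref{rigid}. A measure on $K$ that annihilates all sections makes the double integral vanish, so universality follows from the Hahn--Banach theorem.
\end{proof}

The extension problem requires a uniform version of this positivity.

\begin{corollary}\label{uniform}
Let $\rho$ and $f$ be as in Corollary \ref{universal}, and let $\mu$ be the spectral measure of $f$. Let $k_l$ be nonnegative trigonometric polynomials with frequencies in a fixed bounded set. Suppose that $k_l(0)=1$, and that $\int k_l(\xi)(1+\|\xi\|)^{-N}\de\xi$ is bounded for some $N$. Then $\int k_l\de\mu$ does not tend to zero.
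\end{corollary}

\begin{proof}
We have $k_l=k_l*\Theta$, where $\widehat\Theta\in C_c^\infty$ equals one on the set of frequencies. The function $\Theta$ is entire, and $|\Theta(\zeta-\xi)|\le C(1+\|\xi\|)^{-N}$ for real $\xi$ and for $\zeta$ in any compact subset of $\mathbb C^n$. So the $k_l$ are locally bounded on $\mathbb C^n$. A subsequence converges to an entire function $k$ that is nonnegative on $\R^n$ and has $k(0)=1$. If $\int k_l\de\mu\to0$, Fatou's lemma shows that $k$ vanishes on the support of $\mu$. This contradicts Theorem \ref{rigid}.
\end{proof}

\section{The Extension Problem for Norms and Gauges}\label{sec4}

We can now prove the converse to Theorem \ref{rudin}. The argument uses the duality between extensions and nonnegative trigonometric polynomials that underlies the work of \citet{calderon} and \citet{rudin63}.

\begin{theorem}\label{main}
(a). Let $\rho$ be a regular non-Euclidean gauge with $\PP(\R^n,\rho)\ne\{1\}$, and let $0<\varepsilon<R<\infty$. There is a real characteristic function on $\R^n$ that is radial on $\{\rho<R\}$, but agrees on $\{\rho\le\varepsilon\}$ with no radial characteristic function.

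(b). Let $\rho$ be a regular non-Euclidean gauge, and let $U$ be a bounded connected open set with $\PP(U,\rho)\ne\{1\}$. For every positive $\varepsilon\in I_U$, some member of $\PP(U,\rho)$ agrees on $[0,\varepsilon]$ with no member of $\PP(\R^n,\rho)$.

(c). Let $\rho$ be any norm on $\R^n$. Every member of $\PP(\B_\rho,\rho)$ extends to a member of $\PP(\R^n,\rho)$ if and only if $\rho$ is Euclidean or $\PP(\B_\rho,\rho)=\{1\}$.
\end{theorem}

\begin{proof}
(a). Take $f_1$ and $\mu_1$ from Lemma \ref{thick}. Consider the numbers $c\in[0,1)$ for which $(f_1-c)/(1-c)$ agrees on $[0,\varepsilon]$ with a member of $\PP(\R^n,\rho)$. They include zero. Since correlations are at least $-1$, they are at most $(1+f_1(\varepsilon))/2<1$. By the closedness noted after Theorem \ref{rudin}, there is a largest one, $c_*$. Let $g\in\PP(\R^n,\rho)$ be a corresponding extension. It is nonconstant. Denote its spectral measure by $\mu$.

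We claim that, for some $\lambda>0$,
\begin{equation}\label{dominate}
\int k\de(\mu_1+\lambda\mu)\ge k(0)
\end{equation}
for all nonnegative trigonometric polynomials $k$ with frequencies in $\{\rho<R\}$. Otherwise, for each positive integer $l$, there is such a $k_l$ with
$$k_l(0)=1,\qquad\int k_l\de\mu_1<1,\qquad\int k_l\de\mu<1/l .$$
In view of the lower bound on $\mu_1$, this contradicts Corollary \ref{uniform}.

Put $f=(f_1+\lambda g-1)/\lambda$, so that $f(0)=1$. By \eqref{dominate}, the linear functional
$$\sum_jz_j\ee^{\ii\langle x_j,\cdot\rangle}\longmapsto\sum_jz_jf(\rho(x_j)),\qquad\rho(x_j)<R,$$
is positive. Its domain contains the constants, so the extension theorem of M. Riesz extends it to a positive functional $\ell$ on all trigonometric polynomials. The function $F(x)=\Re\,\ell(\ee^{\ii\langle x,\cdot\rangle})$ is positive definite on $\R^n$ and equals $f(\rho)$ on $\{\rho<R\}$. It is continuous at the origin, hence everywhere, and so it is a characteristic function.

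On $[0,\varepsilon]$ we have $f_1-1=(1-c_*)(g-1)$. Therefore, on that interval,
$$f-1=\Big(\frac1\lambda+\frac1{1-c_*}\Big)(f_1-1).$$
This means that $f=(f_1-c)/(1-c)$ there for some $c\in(c_*,1)$. By the maximality of $c_*$, no member of $\PP(\R^n,\rho)$ agrees with $f$ on $[0,\varepsilon]$.

(b). If $\PP(\R^n,\rho)\ne\{1\}$, apply (a) with $R>\sup I_U$. Otherwise any nonconstant member of $\PP(U,\rho)$ will do, since it is not identically one on $[0,\varepsilon]$.

(c). Combine (b) with Theorem \ref{rudin}.
\end{proof}

Part (a) locates the obstruction. Rudin's counterexample on the square has no positive definite extension at all. Here extensions exist, and can be radial on a ball as large as we please, but they cannot be radial everywhere. For a Euclidean gauge this cannot happen, because an extension can be averaged over rotations.

Two questions are not settled here. We do not know whether Theorem \ref{rigid} holds for the gauges with equal exponents that fail (R1), none of which is a norm. Nor do we know whether $\PP(\R^n,\rho)=\{1\}$ always implies $\PP(\B_\rho,\rho)=\{1\}$. For the usual product distances, the next section decides which alternative occurs.

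\section{Metric Models over Products of Balls}\label{sec5}

Let $\B_d$ be the open ball of radius $1/2$ in $\R^d$, and let $n=d+\dd$ with $d,\dd\ge1$. For $0<p\le\infty$, consider the product distance
$$\rho_p(x,y)=\big(\|x\|^p+\|y\|^p\big)^{1/p},\qquad(x,y)\in\R^d\times\R^{\dd},$$
with the maximum for $p=\infty$. When $\dd=1$, the members of $\PP(\B_d\times\B_{\dd},\rho_p)$ are the metric correlation models for a random field observed on a ball during a finite time window.

\begin{theorem}\label{product}
Let $U=\B_d\times\B_{\dd}$ and $0<\varepsilon<1$.

(a). If $p=2$, every member of $\PP(U,\rho_p)$ agrees on $[0,1)$ with a member of $\PP(\R^n,\rho_p)$.

(b). If $p>2$ and $d+\dd\ge3$, then $\PP(U,\rho_p)=\{1\}$.

(c). In all other cases, some member of $\PP(U,\rho_p)$ agrees on $[0,\varepsilon]$ with no member of $\PP(\R^n,\rho_p)$. The same holds for the gauge $\|x\|^a+\|y\|^b$ with distinct $a,b\in(0,2]$.
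\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{rudin} applied to the ball inscribed in $U$. For (c), note that $\exp(-\|x\|^a-\|y\|^b)$ is positive definite for $a,b\le2$, and that $\ee^{-\rho}$ is positive definite for every norm $\rho$ on the plane \citep{herz}. The classes are thus nontrivial, and Theorem \ref{main} applies.

For (b), we localize the argument of \citet{zastavnyi}. Suppose that $d\ge2$, and restrict to $\B_2\times\B_1$. It suffices to show that each member $f$ equals one near zero. Replace $f$ by an average of $f(sr)$ against a smooth probability density supported in $1/2<s<1$. This preserves the class and makes $rf'(r)$ bounded on $(0,1)$. If the average equals one near zero, so does the original function.

Let $Z$ be a centered Gaussian field with this covariance. For a continuous function $u$ supported in $\|x\|\le1/4$, put $V_s=\int u(x)Z(x,s)\de x$ and $\kappa(x)=\int u(x+z)u(z)\de z$. For small $t>0$,
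$$\E(V_{s+t}-V_s)^2=2t^2\int_{\R^2}\big[f(t\|z\|)-f(t\rho_p(z,1))\big]\kappa(tz)\de z .$$
The integrand tends to zero with $t$. It is bounded by a multiple of $\min\{1,\log(\rho_p(z,1)/\|z\|)\}$, which is integrable on $\R^2$ because $p>2$. So $V_s$ has zero mean square derivative and is constant. Letting $u$ approximate a point mass, we find that $Z(0,s)$ does not depend on $s$. Hence $f=1$ near zero.
\end{proof}

The functions in (c) are multiradial in the sense of \citet{porcu}. Those supplied by Theorem \ref{main}(a) have multiradial extensions, obtained by averaging over the rotations of each factor. What cannot be preserved is the dependence on a single distance.

The failure is already visible in the power models, which generalize the linear model of \citet{gneiting99}. The next result applies, with $q=1$, to every non-Euclidean norm on the plane and to the space-time distance $\|x\|+|t|$.

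\begin{theorem}\label{power}
Let $\rho$ be a non-Euclidean norm such that $\exp(-\rho^q)$ is positive definite, let $0<p<q$, and let $U$ be a bounded connected open set. There are finite numbers $0\le\alpha_0<\alpha_1$ with the following property. For $\alpha\ge0$, the function $1-\alpha r^p$ belongs to $\PP(U,\rho)$ if and only if $\alpha\le\alpha_1$. It extends from $I_U$ to a member of $\PP(\R^n,\rho)$ if and only if $\alpha\le\alpha_0$.
\end{theorem}

\begin{proof}
The spectral density of $\exp(-\rho^q)$ is continuous, and positive at the origin. From $\rho^p=c\int_0^\infty(1-\ee^{-t\rho^q})\,t^{-1-p/q}\de t$ and scaling, we get
$$\rho(x)^p=\int(1-\cos\langle x,\xi\rangle)\,\Pi(\xi)\de\xi,\qquad\Pi(\xi)\ge c'\|\xi\|^{-n-p},\quad c'>0 .$$
Write ${\cal E}(u)=\iint\rho(x-y)^p\de u(x)\de u(y)$. Let $J>0$ be the supremum of ${\cal E}(u)$ over the real, finitely supported measures $u$ on $U$ of total mass one. Fix a smooth compactly supported probability density $u_0$, and put
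$$w=u-u_0,\qquad\Delta(u)^2=\int|\widehat w|^2\,\Pi\de\xi .$$
The function $\rho^p*u_0$ is smooth. Multiplying it by a cutoff and using the Cauchy--Schwarz inequality on the Fourier side gives
$${\cal E}(u)={\cal E}(u_0)+2\int(\rho^p*u_0)\de w-\Delta(u)^2\le C+C\Delta(u)-\Delta(u)^2 .$$
So $J<\infty$, and $\Delta(u_l)$ is bounded along any maximizing sequence $u_l$. Since ${\cal E}\le0$ on measures of mass zero, the first assertion holds with $\alpha_1=1/J$.

Suppose that $1-\alpha_1r^p$ had a radial extension, with spectral measure $\mu$. The trigonometric polynomials $k_l=|\widehat{u_l}|^2$ satisfy the hypotheses of Corollary \ref{uniform} with $N=n+p$. Yet $\int k_l\de\mu=1-{\cal E}(u_l)/J\to0$, a contradiction. The extendable values of $\alpha$ form an interval containing zero, by convexity, and this interval is closed by the Arzel\`a--Ascoli argument of Section \ref{sec2}. It is therefore $[0,\alpha_0]$ with $\alpha_0<\alpha_1$.
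\end{proof}

\subsection{A worked example}

On the square $\B_1\times\B_1$, take the maximum distance
$$\rho_\infty(x,t)=\tfrac12\big(|x+t|+|x-t|\big).$$
Let $\varphi$ be the function of period $4$ that equals $1-|s|$ on $[-2,2]$. Its Fourier coefficients are nonnegative. For $0<\alpha\le1$,
$$F(x,t)=1-\alpha+\frac\alpha2\big(\varphi(x+t)+\varphi(x-t)\big)$$
is therefore a characteristic function on the plane. It equals $1-\alpha\rho_\infty$ wherever $\rho_\infty<1$, so the linear model belongs to $\PP(\B_1\times\B_1,\rho_\infty)$.

Now put mass $1$ at the two points $(\pm\eta,0)$ and mass $-1$ at the two points $(0,\pm\eta)$. For every small $\eta>0$, the quadratic form of the linear model at this measure is
$$4+4(1-2\alpha\eta)-8(1-\alpha\eta)=0 .$$
By Corollary \ref{universal}, no member of $\PP(\R^2,\rho_\infty)$ is linear with nonzero slope on any interval $[0,\varepsilon]$. For this particular norm, the strict positive definiteness just used can also be read from the representation of \citet{cambanis}. On a Euclidean ball, by contrast, Theorem \ref{rudin} gives a radial extension for every admissible slope.

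\end{document}
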